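# Sharp Batch Sizes for Runaway Epochs of SampleVR on Unregularised Gaussian Logistic Regression with $n\gg p$

Claude

*Autonomous unpublished manuscript*

| Symbols | Meanings |
|---|---|
| $n,\ p$ | the sample size and the dimension |
| $s,\ t$ | the epoch index, and the step index within an epoch |
| $k_s,\ m_s,\ \eta$ | the batch size and length of epoch $s$, and the learning rate |
| $\omega_t,\ \tilde\omega,\ \tilde\omega_s$ | an iterate, the current snapshot, and the snapshot produced by epoch $s$ |
| $d_t$ | $\lVert\omega_t-\tilde\omega\rVert^2$ |
| $g,\ \dot g,\ \nu$ | $\nabla F(\tilde\omega)$, its batch estimate, and the error $\dot g-g$ |
| $\varrho,\ \varrho_s$ | the margin (3) of an epoch, and that of epoch $s$ |
| $u^{(1)},\ e_1$ | the first coordinate of $u$, and the first basis vector |
| $\sigma,\ N,\ \beta$ | $\sigma(x)=1/(1+e^{-x})$, a standard normal variable, and the signal strength |
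| $\Psi,\ \psi$ | $\Psi(r)=\mathbb E\log(1+e^{rN})$ and $\psi(r)=\Psi'(r)=\mathbb E[N\sigma(rN)]$ |
| $\kappa,\ c$ | $\kappa=1/\sqrt{2\pi}$ and $c=\psi(\beta)$ |
| $B,\ \mathcal B$ | the Brier score, and its restriction (8) to a curve |
| $\lambda,\ \lambda_1,\ \lambda_c$ | the limit of $k_1/p$, and its two critical values |

Figure 1: The notation of this paper.

## Symbol notations

Figure 1 lists the recurring symbols, which follow the analysis of SampleVR [1] where possible. Norms are Euclidean, and $\mathbb E_t$ conditions on everything before step $t$. Limits of random variables are in probability as $p\to\infty$, and "w.h.p." means with probability tending to one. The constants $a,C>0$ may change between proofs.

## Proofs

The objective is

$$\min_{\omega\in\mathbb R^p}F(\omega),\qquad F(\omega)=\frac1n\sum_{i=1}^nf_i(\omega).\tag{1}$$

Epoch $s\ge1$ starts at $\omega_0=\tilde\omega=\tilde\omega_{s-1}$. It draws a fresh, uniformly random set of $k_s$ instances and averages their gradients at $\tilde\omega$ to get $\dot g$. With independent uniform indices $i_t\in\{1,\dots,n\}$, it then runs

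$$\omega_{t+1}=\omega_t-\eta\gamma_t,\qquad\gamma_t=\nabla f_{i_t}(\omega_t)-\nabla f_{i_t}(\tilde\omega)+\dot g,\tag{2}$$

and returns $\tilde\omega_s=\omega_{m_s}$. Returning a uniformly chosen iterate, as in [1], amounts to drawing the $m_s$ at random and conditioning on them. SampleVR uses the linear schedule $k_s=sk_1$, with $k_1=\log(2/\alpha)/\epsilon$ in the notation of [1].

Theorem 1 of [1] places $d_t$ between two multiples of $\eta^2t^2$. Their coefficients depend on the realised updates, so the growth of $d_t$ is left undecided. We ask: **does $d_t$ ever really grow like $\eta^2t^2$, and which batch size prevents this over a whole run?** We use two assumptions.

**Assumption 1.** *Each $f_i$ is convex and differentiable, with $\|\nabla f_i\|\le L$. The recession function $F^\infty(u)=\lim_{r\to\infty}F(ru)/r$ satisfies $F-F(0)\ge F^\infty-b$ for some $b<\infty$.*

**Assumption 2.** *The instances $(x_i,y_i)$ are independent, with $x_i\sim\mathcal N(0,I_p)$, $y_i=\pm1$ and $\mathbb P(y_i=1\mid x_i)=\sigma(\beta x_i^{(1)})$ for a fixed $\beta\ge0$. The loss is $f_i(\omega)=\log(1+e^{-\langle z_i,\omega\rangle})$, where $z_i=y_ix_i$. The start is $\tilde\omega_0=0$. As $p\to\infty$, we have $n/p\to\infty$ and $\log n=o(p)$.*

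The logistic loss satisfies Assumption 1 with $b=\log2$ and $L=\max_i\|x_i\|$.

The error $\nu$ is frozen during an epoch. Hence $\mathbb E_t\gamma_t=\nabla F(\omega_t)+\nu$, rather than $\nabla F(\omega_t)$ as in equation (8) of [1]. The epoch therefore minimises $F+\langle\nu,\cdot\rangle$, which may be unbounded below. Define its *margin*

$$\varrho=\min_{\|u\|=1}\{F^\infty(u)+\langle\nu,u\rangle\}.\tag{3}$$

We say that the epoch *escapes* if $\varrho<0$ and is *confined* if $\varrho>0$. Theorem 1 shows that $\mathbb Ed_t\sim\varrho^2\eta^2t^2$ in the first case, and that $\mathbb Ed_t$ is bounded in the second. Under Assumption 2 we find two sharp thresholds.

- **Linear schedule** ($\eta\to0$, arbitrary epoch lengths). The critical value of $k_1/p$ for the entire infinite run is
$$\lambda_1=\frac1{4(\kappa^2-c^2)}=\frac{\pi}{2(1-2\pi c^2)}.$$
Above it no epoch escapes, and below it the first one does (Theorem 2).
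- **Constant batch** ($\eta p\to0$, $\eta\inf_sm_s\to\infty$). The critical value of $k/p$ is
$$\lambda_c=\inf_{r>\beta}\Lambda(r),\qquad\Lambda(r)=\frac{\max\{1/4,\mathcal B(r)\}}{\psi(r)^2-c^2}.$$
Below it, outside a countable set of ratios, the first escape occurs in a deterministic epoch that we identify. Above it, there is no escape for $e^{a\sqrt p}$ epochs (Theorems 3 and 4).

For weak signals $\lambda_c>\lambda_1$, and a constant batch can fail after an arbitrarily long sequence of confined epochs (Theorem 5). For $\beta=0$ we have $\lambda_1=\pi/2$, while $\lambda_c$ is numerically about $2.98$.

Sampled snapshots for SVRG [2] are analysed in [3–6], which give sufficient conditions for convergence. The scheme (2) is the batching SVRG of [3], whose bound assumes strong convexity and bounded iterates. A biased oracle can make SGD diverge on the Huber loss [7, Example 8]. The speed of divergence of deterministic iterations is known [8–10], and Theorem 1 is a simple stochastic version of those results.

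The closest sharp thresholds are those of Cover [11] and Candès and Sur [12] for the existence of the logistic maximum likelihood estimate. They concern a single optimisation problem. Our first epoch is also a single problem, and its threshold is elementary. The main work concerns the later epochs, where the error of one batch moves the snapshot and so changes the error of the next. We track this feedback by a scalar recursion, in the spirit of the state evolutions of [13]. To our knowledge, these thresholds for a whole run are new.

We will use Hajek's drift argument [14]. Let $Y_t$ be adapted, with increments $\Delta_t=Y_{t+1}-Y_t$, and let $\theta>0$. Suppose that $\mathbb E_te^{\theta\Delta_t}\le A$ always, and that $\mathbb E_te^{\theta\Delta_t}\le q<1$ when $Y_t>0$. Then $\mathbb E_te^{\theta Y_{t+1}}\le qe^{\theta Y_t}+A$, so

$$\mathbb E_0e^{\theta Y_t}\le q^te^{\theta Y_0}+\frac A{1-q}.\tag{4}$$

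In particular, suppose that $\mathbb E_te^{|\Delta_t|}\le A$ always, and that $\mathbb E_t\Delta_t\le-a$ when $Y_t>0$, where $0<a\le1$. Then (4) holds with $\theta=a/(2A)$ and $q=1-a\theta/2$, because $e^{\theta x}\le1+\theta x+\theta^2e^{|x|}$ for $0\le\theta\le1$.

**Theorem 1.** *Under Assumption 1, fix $\tilde\omega$, the batch and any $\eta>0$. There is a vector $w$ with $\|w\|=\max\{-\varrho,0\}$ such that*

$$\mathbb E\|\omega_t-\eta tw\|^2\le\|\tilde\omega\|^2+(2\eta b+36\eta^2L^2)\,t.\tag{5}$$

*In particular, $\mathbb Ed_t/(\eta t)^2\to\varrho^2$ as $t\to\infty$ if $\varrho<0$. If $\varrho>0$, then $\sup_t\mathbb Ed_t<\infty$.*

*Proof.* Put $G=F-F(0)+\langle\nu,\cdot\rangle$ and $h=F^\infty+\langle\nu,\cdot\rangle$. Convexity and Assumption 1 give $h-b\le G\le h$. Also $\mathbb E_t\gamma_t=\nabla G(\omega_t)$ and $\|\gamma_t\|\le3L$.

Let $w$ minimise $h(u)+\|u\|^2/2$. Since $h$ is positively homogeneous, $\|w\|=\max\{-\varrho,0\}\le3L$ and $h(w)=-\|w\|^2$. Since $-w\in\partial h(w)$, we have $h(u)\ge-\langle w,u\rangle$ for all $u$. Therefore

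$$\langle\nabla G(\omega_t)+w,\ \omega_t-\eta tw\rangle\ge\big[G(\omega_t)+\langle w,\omega_t\rangle\big]-\big[G(\eta tw)+\eta t\|w\|^2\big]\ge-b.$$

The increment of $\omega_t-\eta tw$ is $-\eta(\gamma_t+w)$, which has norm at most $6\eta L$. Expanding the square and summing over the steps proves (5).

Now let $\varrho>0$. Then $\langle\nabla G(\omega),\omega\rangle\ge G(\omega)\ge\varrho\|\omega\|-b$. For $\omega_t\ne0$, Jensen's inequality gives

$$\mathbb E_t\|\omega_{t+1}\|\le\|\omega_t\|-\eta\varrho+\frac{2\eta b+9\eta^2L^2}{2\|\omega_t\|}.$$

So $Y_t=\big(\|\omega_t\|-(2b+9\eta L^2)/\varrho\big)/\eta$ has drift at most $-\varrho/2$ when it is positive. Its increments are bounded by $3L$. By (4), $\|\omega_t\|$ has an exponential moment bounded uniformly in $t$. □

For a given $\nu$, a small ridge term leaves this dichotomy visible. Let $\omega_\mu$ minimise $G+\frac\mu2\|\cdot\|^2$. If $\varrho>0$, then $G(\omega_\mu)\le0$ gives $\|\omega_\mu\|\le b/\varrho$. If $\varrho<0$, then $\nabla G(\omega_\mu)=-\mu\omega_\mu$ and $\langle\nabla G,u\rangle\le h(u)$ give $\|\omega_\mu\|\ge|\varrho|/\mu$. The remaining results concern the unregularised loss.

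**From here on, Assumption 2 is in force.** Let $\bar F=\mathbb Ef_i$, and let $B(\omega)=\mathbb E\,\sigma(-\langle z_i,\omega\rangle)^2$ be the Brier score. It is 1-Lipschitz, takes values in $[0,1]$, and has $B(0)=1/4$.

The logistic law is a normal scale mixture [15]. That is, there is a random variable $S>0$ with $\sigma(x)=\mathbb E\,\Phi(x/S)$, where $\Phi$ is the normal distribution function. Put $A_r=r/\sqrt{S^2+r^2}$, and let $A'_\beta$ be an independent copy of $A_\beta$.

**Lemma 1.** *We have $\psi(r)=\kappa\,\mathbb EA_r$, so $\psi$ increases from $0$ to $\kappa$. For $r=\|\omega\|>0$,*

$$\bar F(\omega)=\Psi(r)-c\,\omega^{(1)},\tag{6}$$

$$B(\omega)=\frac12-\frac{\psi(r)}r-\frac1\pi\,\mathbb E\arcsin\Big(\frac{\omega^{(1)}}rA_rA'_\beta\Big).\tag{7}$$

*For $r\ge\beta$, let $\mathcal B(r)$ be the value of $B$ where $\|\omega\|=r$ and $\psi(r)\omega^{(1)}=cr$. Thus, for $r>0$,*

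$$\mathcal B(r)=\frac12-\frac{\psi(r)}r-\frac1\pi\,\mathbb E\arcsin\frac{cA_rA'_\beta}{\psi(r)}.\tag{8}$$

*The function $\mathcal B$ is continuous and strictly increasing on $[\beta,\infty)$, with limit $\mathcal B_\infty=\frac12-\frac1\pi\mathbb E\arcsin(A_\beta\,\mathbb EA_\beta)$.*

*Proof.* The formula for $\psi$ follows from $\mathbb E[N\Phi(xN)]=\kappa x/\sqrt{1+x^2}$.

Put $T=\sigma-1/2$, an odd function. Then $\mathbb E[y\mid x]=2T(\beta x^{(1)})$ and $\mathbb Ez=2ce_1$. The identity $\log(1+e^{-x})=\log(2\cosh(x/2))-x/2$ gives (6).

Next, $\sigma(-\langle z,\omega\rangle)=\frac12-yT(\langle x,\omega\rangle)$, so

$$B(\omega)=\tfrac14+\mathbb ET(rN)^2-2\,\mathbb E\big[T(\beta x^{(1)})\,T(\langle x,\omega\rangle)\big].$$

We have $T^2=\frac14-\sigma'$, and Gaussian integration by parts gives $\mathbb E\sigma'(rN)=\psi(r)/r$. In the last term, write each factor as $T(x)=\frac12\mathbb E\,\mathrm{sign}(x+SN)$, using independent copies of $(S,N)$. For centred jointly Gaussian variables with correlation $\tau$, the product of the signs has mean $\frac2\pi\arcsin\tau$. This proves (7).

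The function $\psi(r)/r=\kappa\,\mathbb E(S^2+r^2)^{-1/2}$ is strictly decreasing. It remains to show that the expectation in (8) is nonincreasing. It vanishes for $\beta=0$, so let $0<\beta\le r<r'$, and put

$$U=A_r/\mathbb EA_r,\qquad U'=A_{r'}/\mathbb EA_{r'}.$$

Both are decreasing functions of $S$ with mean one. The ratio $U'/U$ is a constant times $\sqrt{(S^2+r^2)/(S^2+r'^2)}$, so it increases with $S$. Hence there is $S_0$ such that $U\ge U'$ for $S\le S_0$ and $U\le U'$ for $S\ge S_0$. For differentiable convex $\phi$ it follows that

$$\phi(U)-\phi(U')\ge\phi'(U')(U-U')\ge\phi'\big(U'(S_0)\big)(U-U').$$

Thus $\mathbb E\phi(U)\ge\mathbb E\phi(U')$. Apply this, given $A'_\beta$, to $\phi(u)=\arcsin(cA'_\beta u/\kappa)$. The arguments of the arcsine lie in $[0,1)$ because $\psi(r)\ge c$. Continuity and the limit follow by dominated convergence. □

The snapshots depend on the data, so we need estimates that are uniform in $\omega$.

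**Lemma 2.** *There are numbers $\varepsilon_p\to0$ such that w.h.p.*

$$\max_i\|x_i\|\le2\sqrt p,\qquad\frac1n\sum_ix_ix_i^{\mathrm T}\preceq2I,\qquad\frac1n\sum_ie^{|x_i^{(1)}|}\le3,\tag{9}$$

$$\sup_\omega\|\nabla F(\omega)-\nabla\bar F(\omega)\|\le\varepsilon_p,\qquad\sup_\omega\Big|\frac1{np}\sum_i\|\nabla f_i(\omega)\|^2-B(\omega)\Big|\le\varepsilon_p.\tag{10}$$

*On this event, every epoch satisfies*

$$\big|\varrho-(\kappa-\|v\|)\big|\le\varepsilon_p,\qquad\text{where }v=ce_1-\nu.\tag{11}$$

*Proof.* Chi-square tails and $\log n=o(p)$ give $\max_i|\|x_i\|^2/p-1|\to0$. The rest of (9) follows from the standard bound on the norm of a Gaussian matrix, the law of large numbers, and $\mathbb Ee^{|N|}<3$.

Let $D$ be the largest difference between the empirical and true probabilities that $z$ lies in an intersection of two half-spaces. This class has VC dimension $O(p)$, so $\mathbb ED\le C\sqrt{p/n}$ [16, Section 8.3].

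Both $\sigma$ and $\sigma^2$ are distribution functions. Hence $z\mapsto\sigma(-\langle z,\omega\rangle)$ and its square are mixtures of indicators of half-spaces. Since $\nabla f_i(\omega)=-\sigma(-\langle z_i,\omega\rangle)z_i$, the second part of (10) follows.

For a unit vector $u$, the truncation of $\langle z,u\rangle$ to $[-M,M]$ equals

$$\int_0^M\big(\mathbf 1\{\langle z,u\rangle>r\}-\mathbf 1\{\langle z,u\rangle<-r\}\big)\,dr.$$

The truncation error is at most $\langle z,u\rangle^2/M$. By (9), $|\langle\nabla F(\omega)-\nabla\bar F(\omega),u\rangle|\le2MD+3/M$ for all $\omega$ and $u$. Taking $M=(n/p)^{1/4}$ proves the first part of (10).

Finally, integrate (10) along rays and use (6). This gives $|F^\infty(u)-(\kappa-cu^{(1)})|\le\varepsilon_p$ for unit $u$, which implies (11). □

We now condition on data satisfying (9) and (10). Note that $\|g\|\le\sqrt2$ by (9). Exact SVRG has $\nu=0$, so by (11) all its epochs are confined for large $p$. Any escape below is therefore caused by the sampling.

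**Lemma 3.** *Fix $\lambda_0>0$ and $0<\varepsilon<1$. There is $a>0$ such that, for all large $p$, every snapshot $\tilde\omega$, every unit vector $u$ and every batch size $\lambda_0p\le k\le n$,*

$$\mathbb P\Big(\|\nu\|>\sqrt{pB(\tilde\omega)/k}+\varepsilon\Big)+\mathbb P\big(|\langle\nu,u\rangle|>\varepsilon\big)\le3e^{-ak/\sqrt p}.\tag{12}$$

*If $k/p\to\lambda\in(0,\infty)$, then, uniformly in $\tilde\omega$,*

$$v^{(1)}\to c,\qquad\|v\|^2-c^2-B(\tilde\omega)/\lambda\to0.\tag{13}$$

*Proof.* Put $\xi_i=\nabla f_i(\tilde\omega)-g$. These vectors have mean zero, norm at most $K=4\sqrt p$, and variance at most $2$ in every direction. Let $\nu'$ be the mean of $k$ of them drawn with replacement. Hoeffding's comparison theorem [17], which also holds for vectors [18], gives $\mathbb E\phi(\nu)\le\mathbb E\phi(\nu')$ for convex $\phi$. So exponential moment bounds for $\nu'$ transfer to $\nu$.

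Let $Z=k\|\nu'\|$. Bousquet's inequality [19, Theorem 12.5], applied to the supremum over unit directions, gives

$$\log\mathbb Ee^{\theta(Z-\mathbb EZ)}\le(2k+2K\,\mathbb EZ)\,\theta^2\qquad(0\le\theta\le1/K).$$

By (10), $\mathbb EZ\le\sqrt{kp(B(\tilde\omega)+\varepsilon_p)}$. For large $p$ this yields

$$\mathbb EZ/k\le\sqrt{pB(\tilde\omega)/k}+\varepsilon/2,\qquad 2k+2K\,\mathbb EZ\le Ck\sqrt p.$$

Markov's inequality, with $\theta$ a small multiple of $\varepsilon/\sqrt p$, bounds the first term of (12). The same argument with $Z=\pm k\langle\nu',u\rangle$ bounds the second.

Now let $k/p\to\lambda$, so that $k/n\to0$. The variance formula for sampling without replacement gives

$$\mathbb E\|\nu\|^2=\frac{n-k}{k(n-1)}\Big(\frac1n\sum_i\|\nabla f_i(\tilde\omega)\|^2-\|g\|^2\Big)=\frac{B(\tilde\omega)}\lambda+o(1).$$

By (12) and $\|\nu\|\le K$, the positive part of $\|\nu\|^2-B(\tilde\omega)/\lambda$ has mean $o(1)$. Hence so does its negative part. Together with $\nu^{(1)}\to0$, this proves (13). □

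Each batch is independent of the past, so Lemma 3 applies conditionally in every epoch.

**Theorem 2.** *Under Assumption 2, let $k_s=\min\{sk_1,n\}$ with $k_1/p\to\lambda\in(0,\infty)$. Let $\eta\to0$, and let the epoch lengths be arbitrary. Then both $\varrho_1$ and $\inf_{s\ge1}\varrho_s$ converge to*

$$\kappa-\sqrt{c^2+\frac1{4\lambda}}.$$

*Thus, w.h.p., every epoch is confined if $\lambda>\lambda_1$, and the first epoch escapes if $\lambda<\lambda_1$.*

*Proof.* Put $V_1=\sqrt{c^2+1/(4\lambda)}$. Since $B(0)=1/4$, (11) and (13) give $\varrho_1\to\kappa-V_1$. It remains to show that $\|v\|\le V_1+o_{\mathbb P}(1)$ in all epochs simultaneously.

Let $\varepsilon=\min\{V_1-c,1\}/2$. Fix $s_0$ such that $\sqrt{p/(s_0k_1)}\le\varepsilon$ for large $p$. If $k_s=n$, then $\nu=0$. By (12), the probability that $\|\nu\|>2\varepsilon$ in some epoch $s>s_0$ is therefore at most

$$\sum_{s>s_0}3e^{-ask_1/\sqrt p}\to0.$$

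So w.h.p. $\|v\|\le c+2\varepsilon\le V_1$ in all those epochs.

For the earlier epochs we claim that

$$B(\tilde\omega_s)\le\tfrac12+o_{\mathbb P}(1)\qquad(s\le s_0).\tag{14}$$

For $\beta=0$ this is immediate from (7), so let $\beta>0$. W.h.p. $|\nu^{(1)}|\le c/4$ in each of these epochs. Within such an epoch put $Y_t=-\omega_t^{(1)}/\eta$, whose increment is $\gamma_t^{(1)}$.

The vector $\nabla f_i(\omega)-\nabla f_i(\tilde\omega)$ is $x_i$ times a number in $[-1,1]$. Hence $|\gamma_t^{(1)}|\le|x_{i_t}^{(1)}|+2$, and $\mathbb E_te^{|\gamma_t^{(1)}|}\le3e^2$ by (9). When $Y_t>0$, (6) and (10) give

$$\mathbb E_t\gamma_t^{(1)}\le-c+\varepsilon_p+c/4\le-c/2.$$

By (4), $\mathbb E_0e^{\theta Y_{m_s}}\le e^{\theta Y_0}+C$, where $\theta$ and $C$ depend only on $c$. Induction over the first $s_0$ epochs shows that the negative part of $\tilde\omega_s^{(1)}$ is $O_{\mathbb P}(\eta)$. By (7), $B\le1/2$ wherever $\omega^{(1)}\ge0$. Since $B$ is Lipschitz, (14) follows.

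For $2\le s\le s_0$, (13) and (14) now give $\|v\|^2\le c^2+1/(2s\lambda)+o_{\mathbb P}(1)\le V_1^2+o_{\mathbb P}(1)$. □

The Brier score can at most double in the early epochs, and the linear schedule doubles the batch immediately. A constant batch has no such protection, so we must follow the snapshots. For $\|v\|<\kappa$, the function $\bar F+\langle\nu,\cdot\rangle=\Psi(\|\cdot\|)-\langle v,\cdot\rangle$ is minimised at

$$\omega^\circ(v)=\psi^{-1}(\|v\|)\,\frac v{\|v\|},\qquad\omega^\circ(0)=0.$$

At radius $r$, the Hessian of $\Psi(\|\cdot\|)$ has eigenvalues $\psi'(r)=\mathbb E[N^2\sigma'(rN)]$ and $\psi(r)/r=\mathbb E\sigma'(rN)$. On each bounded ball these have a positive lower bound independent of $p$. In particular, $\omega^\circ$ is Lipschitz on $\{\|v\|\le\psi(M)\}$, with a constant depending only on $M$.

**Lemma 4.** *Let $\eta p\to0$, and fix $M<\infty$ and $0<\varepsilon<1$. There is $T_0=T_0(M,\varepsilon)$ such that the following holds for large $p$. Given any snapshot and batch with $\|\tilde\omega\|\le M$ and $\|v\|\le\psi(M)$, and any $m\ge T_0/\eta$,*

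$$\mathbb P\big(\|\omega_m-\omega^\circ(v)\|>\varepsilon\big)\le e^{-\sqrt p}.$$

*Proof.* Put $D_t=\|\omega_t-\omega^\circ(v)\|$ and $Y_t=(D_t-\varepsilon/2)/\eta$. The increments of $Y_t$ satisfy $|\Delta_t|\le\|\gamma_t\|\le4\sqrt p$.

Suppose that $Y_t>0$, and let $u_t=(\omega_t-\omega^\circ(v))/D_t$. Use the Hessian bound on the ball of radius $M+1$, and the fact that slopes of a convex function increase along rays. They give $\langle\nabla\bar F(\omega_t)+\nu,u_t\rangle\ge4a$ for some $a=a(M,\varepsilon)>0$. By (10), $\mathbb E_t\langle\gamma_t,u_t\rangle\ge3a$ for large $p$.

Expanding the norm gives, again for large $p$,

$$0\le\Delta_t+\langle\gamma_t,u_t\rangle\le\frac{\eta\|\gamma_t\|^2}{2D_t}\le\frac{16\eta p}\varepsilon\le a.$$

Moreover $\|\dot g\|\le\sqrt2+2\kappa$, so $\mathbb E_t\langle\gamma_t,u_t\rangle^2\le4+2\|\dot g\|^2$ is bounded by (9). Thus $\mathbb E_t\Delta_t\le-2a$ and $\mathbb E_t\Delta_t^2\le C$.

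Take $\theta=1/(4\sqrt p)$, so that $|\theta\Delta_t|\le1$ always. When $Y_t>0$,

$$\mathbb E_te^{\theta\Delta_t}\le1-2a\theta+C\theta^2\le e^{-a\theta}.$$

Set $T_0=2M/a$. Since $Y_0\le2M/\eta$, (4) gives $\mathbb Ee^{\theta Y_m}\le C\sqrt p$. Markov's inequality yields

$$\mathbb P(D_m>\varepsilon)\le C\sqrt p\,\exp\Big(-\frac{\varepsilon\sqrt p}{8\eta p}\Big)\le e^{-\sqrt p}.\qquad\square$$

For $\lambda>0$, define a deterministic sequence by $r_0=0$, $B_0=1/4$ and

$$V_s=\sqrt{c^2+B_{s-1}/\lambda},\qquad r_s=\psi^{-1}(V_s),\qquad B_s=\mathcal B(r_s).\tag{15}$$

The recursion stops at the first index $s_*=s_*(\lambda)$ with $V_{s_*}\ge\kappa$. We put $s_*=\infty$ if there is none. Call $\lambda$ *exceptional* if $s_*<\infty$ and $V_{s_*}=\kappa$. By Lemma 1 and induction, each $V_s$ is strictly decreasing in $\lambda$ where it is defined. So there is at most one exceptional value for each $s$.

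**Theorem 3.** *Under Assumption 2, let $k_s=k$ with $k/p\to\lambda\in(0,\infty)$. Let $\eta p\to0$, and let $\eta m_s\to\infty$ for each $s$.*

*(a) For each fixed $1\le s<s_*$, epoch $s$ is confined w.h.p., and*

$$\varrho_s\to\kappa-V_s,\qquad\|\tilde\omega_s\|\to r_s,\qquad F(\tilde\omega_s)\to\Psi(r_s)-c^2r_s/V_s.$$

*(b) If $\lambda<\lambda_c$, then $s_*<\infty$. If in addition $\lambda$ is not exceptional, then w.h.p. the first epoch to escape is $s_*$, and*

$$\frac{\|\tilde\omega_{s_*}\|}{\eta m_{s_*}}\to V_{s_*}-\kappa>0.$$

*In that case $F(\tilde\omega_{s_*})\ge a\eta m_{s_*}$ w.h.p., for some $a=a(\lambda,\beta)>0$.*

*Proof.* Suppose that $\|\tilde\omega_{s-1}\|\to r_{s-1}$ and $B(\tilde\omega_{s-1})\to B_{s-1}$. This holds for $s=1$. By (13), $v^{(1)}\to c$ and $\|v\|\to V_s$. By (11), $\varrho_s\to\kappa-V_s$.

If $s<s_*$, apply Lemma 4 with $M>\max\{r_{s-1},r_s\}$. It gives $\|\tilde\omega_s-\omega^\circ(v)\|\to0$. Hence $\|\tilde\omega_s\|\to r_s$ and $\tilde\omega_s^{(1)}\to cr_s/V_s$. By (7), $B(\tilde\omega_s)\to B_s$, which continues the induction. The limit of the loss follows from (6) and $|F(\omega)-\bar F(\omega)|\le\varepsilon_p\|\omega\|$. This proves (a), and it also gives $\varrho_{s_*}\to\kappa-V_{s_*}$ when $s_*<\infty$.

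Now suppose that $s_*=\infty$. By Lemma 1 the map $B_{s-1}\mapsto B_s$ is increasing, so the sequence $(B_s)$ is monotone. By construction, $\psi(r_s)^2-c^2=B_{s-1}/\lambda$. If $B_1\le1/4$, then $\Lambda(r_1)=\lambda$. Otherwise $B_s$ increases to a finite limit, and

$$\Lambda(r_s)=\lambda B_s/B_{s-1}\to\lambda\qquad(s\to\infty).$$

In both cases $\lambda_c\le\lambda$. Therefore $\lambda<\lambda_c$ forces $s_*<\infty$.

For non-exceptional $\lambda$, the limit of $\varrho_{s_*}$ is negative. Apply (5) with $L=2\sqrt p$ and $t=m_{s_*}$. Its right side is $o_{\mathbb P}(\eta^2m_{s_*}^2)$, which gives the limit of the norm. Finally,

$$F(\omega)\ge F^\infty(\omega)\ge(\kappa-c-\varepsilon_p)\|\omega\|,\tag{16}$$

which gives the bound on the loss. □

**Theorem 4.** *Under Assumption 2, let $k_s=k$ with $k/p\to\lambda\in(\lambda_c,\infty)$, and let $\eta p\to0$. There are $a,T_0>0$, depending only on $\lambda$ and $\beta$, with the following property. If $\eta m_s\ge T_0$ for all $s$, then w.h.p.*

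$$\varrho_s\ge a\quad\text{and}\quad\|\tilde\omega_s\|\le1/a\qquad\text{for all }s\le e^{a\sqrt p}.$$

*Proof.* Choose $r>\beta$ with $\Lambda(r)<\lambda$, and put $B^*=\max\{1/4,\mathcal B(r)\}$. Choose $\delta>0$ with $c^2+(B^*+\delta)/\lambda<\psi(r)^2$. Call a snapshot *good* if $\|\tilde\omega\|\le r+1$ and $B(\tilde\omega)\le B^*+\delta$. The origin is good.

Start an epoch at a good snapshot, and fix a small $\varepsilon>0$. By (12), outside an event of probability $3e^{-a'\sqrt p}$ with $a'>0$,

$$|\nu^{(1)}|\le\varepsilon,\qquad\|\nu\|\le\sqrt{p(B^*+\delta)/k}+\varepsilon.$$

Let $v'$ be $v$ with its first coordinate replaced by $c$. Then $\|v-v'\|\le\varepsilon$. For small $\varepsilon$ and large $p$, both $\|v\|$ and $\|v'\|$ are at most $\psi(r)$. In particular, $\varrho\ge\kappa-\psi(r)-\varepsilon_p$.

The point $\omega^\circ(v')$ lies in the set that defines $\mathcal B$, and its norm is in $[\beta,r]$. Lemma 1 gives $B(\omega^\circ(v'))\le\mathcal B(r)$.

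Apply Lemma 4 with $M=r+1$. Outside a further event of probability $e^{-\sqrt p}$, the next snapshot is within $\varepsilon$ of $\omega^\circ(v)$. It is then within $C\varepsilon$ of $\omega^\circ(v')$, where $C$ depends only on $r$. It is therefore good, provided that $C\varepsilon\le\min\{\delta,1\}$. A union bound over $e^{a\sqrt p}$ epochs, with $a$ small, completes the proof. □

Suppose that the $m_s$ are drawn uniformly from $\{0,\dots,m-1\}$, as in [1], and that $\eta m\to\infty$. Then Theorem 3 applies unchanged. The length condition of Theorem 4 holds w.h.p. for the first $o(\eta m)$ epochs, so its conclusion holds up to the smaller of the two horizons.

**Theorem 5.** *There is a unique $\beta_0\in(0,\infty)$ at which $\mathcal B_\infty=1/4$.*

*(a) If $\beta\ge\beta_0$, then $\lambda_c=\lambda_1$.*

*(b) If $\beta<\beta_0$, then $\lambda_1<\lambda_c\le2\lambda_1$. Moreover, $2\le s_*(\lambda)<\infty$ on $(\lambda_1,\lambda_c)$, and $s_*(\lambda)\to\infty$ as $\lambda\uparrow\lambda_c$.*

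*(c) In the setting of Theorem 3, let $\beta=0$ and $m_s=m$, and let $\lambda<\lambda_c$ be non-exceptional. Then for each fixed $s\ge s_*$, w.h.p. epoch $s$ escapes and $F(\tilde\omega_s)\ge a\eta m$, where $a=a(\lambda)>0$.*

*Proof.* The variable $A_\beta$ increases continuously and strictly from $0$ to $1$ with $\beta$. Hence $\mathcal B_\infty$ decreases continuously and strictly from $1/2$ to $0$, which gives $\beta_0$. For $\beta\ge\beta_0$ the numerator of $\Lambda$ is identically $1/4$, and (a) follows.

Let $\beta<\beta_0$. The function $\Lambda$ is continuous and exceeds $\lambda_1$ everywhere. It tends to $\infty$ as $r\downarrow\beta$, and to $4\mathcal B_\infty\lambda_1\in(\lambda_1,2\lambda_1]$ as $r\to\infty$. This proves the bounds on $\lambda_c$. We have $s_*\ge2$ because $V_1<\kappa$ for $\lambda>\lambda_1$, and $s_*<\infty$ by Theorem 3.

We next show that $s_*(\lambda_c)=\infty$. If the infimum defining $\lambda_c$ is attained at some $r$, induction in (15) gives $r_s\le r$ for all $s$. Otherwise $\lambda_c=\mathcal B_\infty/(\kappa^2-c^2)$, and $B_{s-1}<\mathcal B_\infty$ gives $V_s<\kappa$ for all $s$. Each $V_s$ is continuous in $\lambda$, so $s_*(\lambda)\to\infty$ as $\lambda\uparrow\lambda_c$. This proves (b).

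For (c), we show by induction that $\|\tilde\omega_s\|/(\eta m)$ is $O_{\mathbb P}(1)$ and w.h.p. bounded away from zero. Theorem 3 gives this for $s=s_*$. Suppose that it holds for the snapshot $\tilde\omega$ of a later epoch.

By (7), $B(\tilde\omega)\to1/2$. By (13), $\|\nu\|\to1/\sqrt{2\lambda}$. This limit exceeds $\kappa$, because $\lambda<\lambda_c\le\pi$. So the epoch escapes.

Put $u=-\nu/\|\nu\|$. Applying (12) in the direction of $\tilde\omega$ gives $\langle u,\tilde\omega\rangle=o_{\mathbb P}(\eta m)$. By (6) and (10), at every step

$$\mathbb E_t\langle\gamma_t,u\rangle\le\kappa+\varepsilon_p-\|\nu\|.$$

The martingale part of $\langle u,\omega_m\rangle$ has variance at most $16\eta^2pm=o(\eta^2m^2)$. Hence

$$\|\omega_m\|\ge\langle u,\omega_m\rangle\ge\Big(\frac1{\sqrt{2\lambda}}-\kappa-o_{\mathbb P}(1)\Big)\eta m.$$

The upper bound $\|\omega_m\|=O_{\mathbb P}(\eta m)$ follows from (5), and the bound on the loss follows from (16). □
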